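# Locally Optimal Decision Making Under Strategic Behavior Is Hard, Even with a Single Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a decision maker publishes her policy, individuals may change their features to obtain a positive decision. Tsirtsis et al. showed that maximizing utility in this setting is NP-hard. As a remedy, they proposed an iterative algorithm and stated that it reaches a locally optimal policy in polynomial time. We show that this guarantee fails and that, unless every problem in PLS is solvable in polynomial time, no other algorithm can provide it. Finding a locally optimal policy that rejects unprofitable individuals is PLS-complete even with a single feature, outcomes that increase with this feature, and a quadratic cost of increasing it. The same holds if individuals also pay a fixed fee, which makes the cost subadditive. For another convex cost on a single feature, finding any locally optimal policy is PLS-hard. The key step is that local search is PLS-complete for a knapsack problem with one capacity constraint and exchanges between adjacent classes only. Finally, we construct single-feature instances with $m$ feature values on which the iterative algorithm needs at least $2^{(m-7)/6}$ iterations.

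## 1 Introduction

Lenders, employers and insurers are often expected to disclose how they decide. Once they do, applicants can adapt, and a policy has to be judged by the population it induces. Tsirtsis et al. [1] model this as a Stackelberg game in which the decision maker announces a probability of acceptance for each feature value. They prove that optimal policies are NP-hard to find and offer two ways forward. One is to assume that costs are *outcome monotonic*, so that larger improvements cost more. The other is to settle for a *locally optimal* policy, which their iterative algorithm is stated to find in polynomial time for arbitrary costs. (Throughout, we refer to the arXiv version of [1].) In this work, we show that the problem remains hard even if both concessions are made at once.

The closest result is due to Anagnostides et al. [2]. They prove that finding a local optimum under single-label changes is PLS-hard in the strategic classification model of Hardt et al. [3]. Their reduction writes a Max-Cut graph into the cost function. That is not possible here, because our feature values lie on a line and the cost is a fixed function of distance. In fact, on the policies that matter in our instances, each acceptance probability interacts only with the previous and the next one.

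Our work therefore also relates to a line of work on long ascents in constraint problems on paths and graphs of small pathwidth [4, 5, 6]. Those problems have small explicit domains, so dynamic programming solves them in polynomial time even though local search is slow. A probability can carry polynomially many bits, and we show that this makes a path as hard as any local search problem. We borrow three standard ideas: storing constraints in the digits of one sum [7], propagating signals with graded penalties [8, 9], and the single crossing property from the theory of screening [10].

Our contributions are as follows:

I. We show that local search for a multiple-choice knapsack problem is PLS-complete when only adjacent classes may exchange capacity (Theorem 3).

II. We deduce that finding a locally optimal policy is PLS-complete for one feature and quadratic costs, with or without a fixed fee (Theorem 2). This concerns policies that reject unprofitable feature values, as all policies visited by the iterative algorithm do. Proposition 6 removes that restriction for a piecewise quadratic cost.

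III. We show unconditionally that the iterative algorithm, with its own initialization and update order, takes exponential time under the same quadratic costs (Theorem 5).

IV. We give a counterexample to the explicit bound on the number of steps stated in [1] (Proposition 7).

## 2 Decision policies, utilities, and best responses

We use the model of [1]. There are $m$ feature values $x$, each with a probability $P(x)$ and an *outcome* $P(y=1\mid x)$. Moving from $x$ to $x'$ costs $c(x,x')\ge 0$, with $c(x,x)=0$. A policy assigns an acceptance probability $\pi(x)\in[0,1]$ to each feature value. An individual at $x$ chooses
$$\beta(x)\in\arg\max_{x'}\ \pi(x')-c(x,x'),$$
breaking ties in favor of the highest outcome. For a constant $\gamma\in(0,1)$, let $q(x)=P(y=1\mid x)-\gamma$. The utility of $\pi$ is
$$u(\pi)=\sum_x P(x)\,\pi(\beta(x))\,q(\beta(x)).$$
All data are rational numbers written in binary.

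A cost is *outcome monotonic* if lowering one's outcome is free, raising it is costly, and the cost of raising it strictly grows when the destination is higher or the origin is lower. It is *subadditive* if it satisfies the triangle inequality.

## 3 Problem Formulation

A policy is *locally optimal* if no change to a single value $\pi(x)$ increases its utility. It is *admissible* if $\pi(x)=0$ whenever $q(x)<0$.

The iterative algorithm [1, Algorithm 2] starts from $\pi\equiv0$. Each *iteration* visits the feature values in decreasing order of outcome. Each *step* replaces one value $\pi(x)$ by a best value given the others, keeping it if it is already best. The algorithm stops after an iteration with no change.

The algorithm only visits admissible policies. Indeed, under an admissible policy every individual contributes a nonnegative amount, so attracting individuals to an unprofitable value never helps. Our goal is thus to determine the complexity of finding an admissible locally optimal policy.

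Recall that PLS [11] consists of the local search problems in which an initial solution, the value of a solution, and a better neighbor, if one exists, can be computed in polynomial time. A reduction maps instances forward and local optima backward, both in polynomial time. Our problem belongs to this class (proven in Appendix A.1):

**Proposition 1.** *For distinct outcomes and outcome monotonic costs, finding an admissible locally optimal policy is in PLS.*

## 4 Outcome Monotonic Costs

In this section, feature values are points on the real line, the outcome is strictly increasing in $x$, and
$$c(x,x')=\begin{cases}\alpha+(x'-x)^2 & \text{if } x'>x,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
This cost is outcome monotonic. It is also subadditive if $\alpha\ge1/2$ and the feature values lie in an interval of length one, since then $2dd'\le\alpha$ for consecutive upward moves of lengths $d$ and $d'$. Our main result is the following.

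**Theorem 2.** *Fix a rational $\alpha\in[0,3/4]$. Finding an admissible locally optimal policy is PLS-complete for a single feature, strictly increasing outcomes and the cost in Eq. 1. For $\alpha\ge1/2$, this holds on instances whose cost is subadditive.*

Hardness carries over to any larger neighborhood, such as changing several probabilities at once. The theorem follows from Proposition 1 and the next two results.

**A knapsack problem on a chain.** An instance of *chain knapsack* has an integer capacity $B\ge0$ and $K\ge2$ classes. Class $k$ lists a set $A_k$ of nonnegative integer sizes, with $0\in A_k$, and strictly increasing integer values $V_k(a)$, with $V_k(0)=0$. A solution picks $a_k\in A_k$ subject to $\sum_k a_k\le B$ and has value $\sum_kV_k(a_k)$. There are two kinds of moves:

- An *exchange* changes $a_k$ and $a_{k+1}$ while preserving their sum.
- A *top-up* increases $a_K$ within the capacity.

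These moves suffice for hardness (proven in Appendix A.2):

**Theorem 3.** *Finding a locally optimal solution of chain knapsack is PLS-complete.*

The difficulty is that distant classes must agree on shared information in *every* local optimum. We add a counter that keeps increasing until the knapsack is exactly full. Its digits then show each class the information it needs from the others.

**From knapsacks to policies.** We place $K+1$ profitable feature values $z_0>\dots>z_K$ and represent $a_k$ by the difference $\pi(z_{k-1})-\pi(z_k)$. A larger difference persuades more individuals to climb from $z_k$ to $z_{k-1}$. The differences share a budget, because $\pi(z_0)\le1$ and $\pi(z_K)$ must remain high enough to attract the most distant individuals. Changing one probability moves this budget between adjacent classes. Auxiliary individuals rule out all other local optima (proven in Appendix A.3):

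**Proposition 4.** *Given a chain knapsack instance, one can construct in polynomial time an instance as in Theorem 2, with a policy $\pi_a$ for each solution $a$, such that every admissible locally optimal policy equals $\pi_a$ for a locally optimal $a$. The solution $a$ can be read from $\pi_a$ in polynomial time.*

**Running time of the iterative algorithm.** Applying this construction to the counter alone gives a lower bound that needs no complexity assumption (proven in Appendix A.4):

**Theorem 5.** *For every $K\ge2$, there is an instance as in Theorem 2, with $m=6K+1$ feature values and numbers of $O(m^2)$ bits, on which the iterative algorithm performs at least $2^{K-1}$ iterations.*

**Policies that are not admissible.** A policy could be locally optimal only because it offers acceptance at unprofitable values that nobody chooses, but that would be chosen after a change. Allowing such policies does not make the problem easy (proven in Appendix A.5):

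**Proposition 6.** *Finding any locally optimal policy is PLS-hard for a single feature, strictly increasing outcomes and costs $c(x,x')=f((x'-x)^+)$, where $f$ is the convex function $f(d)=\max\{\varepsilon d,((d-2)^+)^2\}$ and $\varepsilon>0$ is part of the input.*

**What can be guaranteed.** The usual weaker guarantees for local search remain valid in the setting of Proposition 1. If $\Lambda$ is a common denominator of all the data, the policy can be kept on multiples of $1/\Lambda$. The utility is then a multiple of $\Lambda^{-3}$ in $[0,1]$, so there are at most $\Lambda^3$ improvements. Likewise, if gains below $\epsilon$ are ignored, there are at most $1/\epsilon$ improvements. By Theorem 2, no algorithm can make these bounds polynomial in $\log\Lambda$ or $\log(1/\epsilon)$ unless PLS is solvable in polynomial time.

## 5 General Costs

The termination proposition of [1] bounds the number of steps by $m^{1+1/\bar u}-1$, where $\bar u$ is the greatest common divisor of $1$ and all differences $c(x,x')-c(x,x'')$. Its proof counts the policies whose values are multiples of $\bar u$. However, there are $(1+1/\bar u)^m$ such policies.

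Theorem 5 refutes polynomial running time but not this formula, because $\bar u$ is tiny in those instances. A direct encoding of Max-Cut, in the spirit of [2], refutes the formula as well (proven in Appendix A.6):

**Proposition 7.** *There are instances with costs in $\{0,1,2\}$, and hence $\bar u=1$, on which the number of steps of the iterative algorithm is superpolynomial in $m$.*

## 6 Conclusions

We have shown that exact local optimality is not a tractable substitute for optimality under strategic behavior, even with one feature and a quadratic cost. Two questions remain. First, we cover subadditive costs but not the exactly additive costs for which [1] gives a dynamic programming heuristic. Second, our instances use very precise numbers, as the bounds in Section 4 show they must. A smoothed analysis might therefore explain the fast convergence observed in the experiments of [1].

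## A Proofs

### A.1 Proof of Proposition 1

Let $\Lambda$ be a common denominator of the costs. As solutions, take the admissible policies whose values are multiples of $1/\Lambda$, with initial solution $\pi\equiv0$.

Vary one value $\pi(x)$ with $q(x)\ge0$. Each individual switches to $x$ at a single breakpoint, which is a multiple of $1/\Lambda$, and the utility is affine between breakpoints. Among tied options, the one with the highest outcome has the largest cost, hence the largest acceptance probability, and hence, by admissibility, the largest contribution to the utility. So the utility at a breakpoint is at least its one-sided limits.

The maximum over $[0,1]$ is therefore attained at $0$, at $1$, or at one of at most $m$ breakpoints. Checking these either gives a better solution or certifies local optimality. ∎

### A.2 Proof of Theorem 3

Membership in PLS is immediate. For hardness, we use the following theorem [12]: it is PLS-complete to find a cut that no single vertex flip improves, in a graph of maximum degree five with positive integer edge weights $w_e$. Take such a graph, with vertices $1,\dots,n$ and at least one edge.

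**A process on a line.** A *test* is a pair $t=(v,b)$, where $b$ assigns sides in $\{0,1\}$ to the closed neighborhood $N[v]$, such that flipping $v$ in $b$ increases the cut. Let $g(t,e)$ be the resulting change in the contribution of edge $e$, which is zero if $v\notin e$. Then $\sum_e g(t,e)\ge1$. Let $\Delta_t\in\mathbb Z^n$ equal $1-2b_v$ in coordinate $v$ and zero elsewhere. There are at most $64n$ tests.

Arrange *sites* $1,\dots,L$ from left to right: first the vertices, then the edges, then the tests. We identify each of these objects with its site. A *state* consists of a cut $\xi\in\{0,1\}^n$ and a *mark* $r_i$ at each site. A mark is empty, a *request* for a test, or an *update* for a test. Let $r_{L+1}$ be empty. The *view* at site $i$ is
$$\xi^i=\xi-\sum_{j<i:\ r_j\text{ is an update, for test }t_j}\Delta_{t_j}\ \in\mathbb Z^n.$$

We call a mark for $t=(v,b)$ at site $i$ *supported* in the following cases:

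- A request is supported if $i=t$ and $\xi^i$ agrees with $b$ on $N[v]$, or if $v<i<t$ and $r_{i+1}$ is a request for $t$.
- An update is supported if $i$ is a test site, or if $r_{i+1}$ is a request for $t$.

Let $I_i=1$ if site $i$ holds an unsupported request or update, and $I_i=0$ otherwise. Set $C=2L+1$ and $M=2C\max_e w_e+2$. Define $\Psi_i$ as
$$\begin{cases}0&\text{if }r_i\text{ is empty},\\ 1-M(L+i)I_i&\text{if }r_i\text{ is a request},\\ C\sum_{e>i}g(t,e)-2(L+1-i)-M(L-i)I_i&\text{if }r_i\text{ is an update for }t,\end{cases}$$
plus the *edge term* $Cw_e\,\mathbb I(\xi^i_v\ne\xi^i_{v'})$ if $i$ is an edge $e=\{v,v'\}$. Let $\Psi=\sum_i\Psi_i$.

The *local state* $s_i$ consists of $r_i$ and, at a vertex site, $\xi_i$. The *readout* of site $i$ consists of $r_{i+1}$ and at most six coordinates of $\xi^i$: none at a vertex site, the two endpoints at an edge site, and $N[v]$ at a test site $(v,b)$. The local state and readout of site $i$ determine $\Psi_i$.

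**Claim.** *If $\xi$ is not a locally optimal cut, some change of state increases $\Psi$ and alters local states and readouts only within three consecutive sites.*

*Case 1: some request, at site $i$, is unsupported.* Erase it. No view changes, and only the mark at $i-1$ can lose its support. The gain is at least $M(L+i)-1-M(L+i-1)>0$.

*Case 2: all requests are supported and there is an update.* Let the rightmost update be at site $i$, for the test $t=(v,b)$. If $i=L$, erasing it gains $2$.

Otherwise, move it to $i+1$, overwriting the mark there and leaving $i$ empty. The only view that changes is $\xi^{i+1}$, which increases by $\Delta_t$. No mark at another site changes its support. The term $-2(L+1-i)$ gains $2$, and overwriting a request loses at most $1$. It remains to show that the other terms do not decrease in total.

Suppose the update was unsupported. Then its penalty falls by at least $M$, while the terms with factor $C$ lose at most $2C\max_e w_e<M$.

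Suppose it was supported. If $i+1$ is a test site, it remains supported and no term with factor $C$ changes. Otherwise, $r_{i+1}$ was a request for $t$. As all requests are supported, requests for $t$ filled the sites $i+1,\dots,t$, and $\xi^t$ agreed with $b$. The moved update is thus supported. Since there were no updates to its right, $\xi^{i+1}=\xi^t$ held before the move. So if $i+1$ is an edge $e$, its edge term changes by exactly $Cg(t,e)$, which cancels the summand that the update loses.

*Case 3: all requests are supported and there is no update.* All views equal $\xi$. If there is no request, choose a test $t$ that agrees with $\xi$ and put a request for $t$ at site $t$. This gains $1$.

Otherwise, let the leftmost request be at site $i$, for $t=(v,b)$. Then $i>v$ and $\xi$ agrees with $b$. If $i>v+1$, add a request for $t$ at $i-1$, which gains $1$. If $i=v+1$, flip $\xi_v$ and put an update for $t$ at site $v$. The update is supported and the views to the right of $v$ are unchanged, so the gain is at least $C-2L=1$.

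The moving update in Case 2 affects only the sites $i-1,i,i+1$. Every other change affects one site and the readout of its left neighbor. This proves the claim.

**Encoding the readouts.** Let $Z$ be the larger of $2L+2$ and the number of possible marks, and let $R=Z^7$. Write the readout of site $i$ as an integer $f_i\in[0,R-1]$ in base $Z$. One digit is the index of $r_{i+1}$, and the others are the relevant coordinates of $\xi^i$, each increased by $L$.

Every digit is a sum of functions of single local states. Hence there are integer functions $F_j$, computable in polynomial time, such that every state satisfies
$$\sum_i f_iR^{L-i}=\sum_jF_j(s_j).$$

An *option* for site $i$ is a pair $(s_i,d_i)$ with $d_i\in\{0,\dots,R\}$. Its size is $d_iR^{L-i}-F_i(s_i)$, and the capacity is $0$. We allow negative sizes for the moment. The total size is then
$$\sum_i(d_i-f_i)R^{L-i}.\tag{2}$$

For $d_i<R$, the *bonus* of the option is $\Psi_i$ evaluated on $s_i$ and the readout encoded by $d_i$, or zero if $d_i$ encodes no readout. Let $Q$ bound the absolute values of these bonuses and let $H=2Q+1$. For $d_i=R$, the bonus is $-iH$. The value of an option is its bonus plus $W=2L^2H+1$ times its size. Thus a larger total size always gives a larger value.

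Group the sites into consecutive pairs, possibly with a final single site. Each group is a class, whose items are the combinations of its sites' options. Any three consecutive sites lie within two adjacent classes.

In each class, keep one most valuable item of each size. Then subtract the size and value of the smallest item from all items of the class, and adjust the capacity. The new capacity is nonnegative, since $d\equiv0$ was feasible. This is a chain knapsack instance of polynomial size.

A local optimum of this instance has no improving exchange or top-up that uses discarded items either, since the retained items of the same sizes would do at least as well.

**Local optima.** Consider a local optimum $(s,d)$. Suppose some $d_i$ equals $R$, and take the smallest such $i$. Then $i>1$, since $d_1=R$ would make Eq. 2 positive. Setting $d_i=0$ and increasing $d_{i-1}$ by one preserves the size and gains at least $(iH-Q)-((i-1)H+Q)>0$. Hence all $d_i<R$.

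If Eq. 2 were negative, increasing $d_L$ by one would be an improving top-up. So Eq. 2 is zero, and uniqueness of base $R$ expansions gives $d_i=f_i$ for all $i$. The total bonus therefore equals $\Psi$.

If $\xi$ were not locally optimal, we could apply the change from the claim and set each $d_i$ to the new $f_i$. This keeps Eq. 2 at zero, increases the value, and touches at most two adjacent classes. It would be an improving exchange. Therefore $\xi$ is a locally optimal cut. ∎

### A.3 Proof of Proposition 4

**Individuals.** We refer to the mass at a feature value as one weighted individual, and obtain $P$ by normalizing the weights. Let $S$ be $B+2$ plus the largest size, and set
$$\sigma=\frac1{100K^2},\qquad \tau_k=(2k+1)\sigma .$$
Note that $K(\tau_K+\sigma)\le1/25$.

There is one *resident*, of weight $1$. For each $k\in\{1,\dots,K\}$, there is an *anchor* $k$ and a *group* $k$. Each member of group $k$ has a threshold $\theta\in[\sigma,S]$:

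- *Guard* $k$ has threshold $\sigma$.
- *Spare* $k$ has threshold $\tau_k$.
- For each $a\in A_k\setminus\{0\}$, one member has threshold $\tau_k+a$ and weight $V_k(a)-V_k(a^-)$, where $a^-$ precedes $a$ in $A_k$.

Spares, guards and anchors are *heavy*. We assign their weights last, in the order spares $K,\dots,1$, guards $1,\dots,K$, anchors $1,\dots,K$. Each receives $K+2$ times the total weight assigned before her. Let $\Omega$ be the final total weight.

**Positions and outcomes.** Set
$$N=4S/\sigma,\qquad D_k=N^{k-K-1},\qquad \delta=\frac{1}{4(K+1)S\,\Omega\,N^{2K+2}} .$$
The *targets* are $z_K=0$ and $z_{k-1}=z_k+\delta/(2D_k)$. Thus $z_0\le\delta/D_1\le\sigma D_1/2$. Let $\mu_k=(z_{k-1}+z_k)/2$. The resident is at $z_0$, and the other targets have no initial mass.

A member of group $k$ with threshold $\theta$ is at $\mu_k-\theta D_k\in[-1/4,-\sigma D_1/2]$. Anchor $k$ is at a rational $x$ with $c(x,z_k)=1-\delta b_k$, where
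$$b_k\in[1/4,1/2]\ \text{ for } k<K,\qquad b_K\in[B+1/4,B+1/2].$$
Bisection finds such an $x$ with $O(\log(1/\delta))$ bits, and $x\le-2/5$ because $\alpha\le3/4$. If $\alpha\ge1/2$, all positions lie in an interval of length one.

We call the negative positions, and the individuals there, *low*. Let $\gamma=1/2$ and $q(z_k)=(K+1-k)/(2K+2)$, and give the low values strictly increasing outcomes below $\gamma$. All numbers have polynomially many bits.

We describe an admissible policy by the *depths* $h_k\ge0$ defined by $\pi(z_k)=1-\delta h_k$. The policy $\pi_a$ has
$$h_0=0,\qquad h_k-h_{k-1}=\tau_k+a_k .$$

**Best responses.** For a low individual at $x$, let
$$\kappa_j=\frac{c(x,z_{j-1})-c(x,z_j)}{\delta}=\frac{\mu_j-x}{D_j}>0.$$
For $j<l$, she weakly prefers $z_j$ to $z_l$ exactly when $h_l-h_j\ge\kappa_{j+1}+\dots+\kappa_l$. Each $\kappa_j$ decreases in $x$, so every low individual above her then shares this preference. This is *single crossing*.

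For a member of group $k$, we have $\mu_j-x\in[\theta D_k/2,\,3\theta D_k/2]$ for all $j$. It follows that
$$\kappa_k=\theta,\qquad \kappa_j\ge2S\ \text{ for } j<k,\qquad \sum_{j>k}\kappa_j<\sigma.\tag{3}$$
In particular, group $k+1$ lies below group $k$. For anchors, $\kappa_j\ge2S$ for all $j$, so anchor $k$ can never afford a target above $z_k$.

Call an admissible policy *regular* if $h_K\le b_K$. Every $\pi_a$ is regular. Under a regular policy:

- Everybody has a nonnegative payoff at $z_K$, and so chooses a target.
- Every chosen target has depth at most $h_K\le S$, because $z_K$ is the cheapest target.
- Anchors choose $z_K$, and members of group $k$ choose $z_{k-1}$ or a lower target.

**Scores.** Give an individual *rank* $K+1-k$ if she chooses $z_k$, and rank zero if she chooses a low value. The *score* of a policy is the weighted sum of ranks, which is an integer. For an admissible policy, the rescaled utility $(2K+2)\Omega\,u$ is at most the score. If all chosen targets have depth at most $S$, it is at least the score minus $1/4$. The choice of weights now gives the following rule.

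> **(★)** Let $\pi$ and $\pi'$ be admissible, and suppose all targets chosen under $\pi'$ have depth at most $S$. If $\pi'$ has the higher score, it has the higher utility. This is the case whenever some heavy individual has a higher rank under $\pi'$ and no heavier individual has a lower rank.

Now let $\pi$ be admissible and locally optimal.

**Step 1: $h_0=0$ and $\pi$ is regular.** If $h_0>0$, raising $\pi(z_0)$ to $1$ strictly increases the resident's contribution, and anybody who switches makes the largest possible contribution. If $h_K>b_K$, anchor $K$ has rank zero, and setting $h_K=b_K$ is an improvement by (★).

**Step 2: $h_K\le B+1/25$.** Let $z_l$ be a chosen target with $h_l>0$. Slightly decreasing $h_l$ increases the utility unless somebody switches to $z_l$. Since ties are broken upward, some individual who chooses a higher target $z_j$ must be indifferent between $z_j$ and $z_l$.

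She is neither the resident nor an anchor, so she belongs to a group $k\le j+1$. By Eq. 3, $h_l-h_j\in\mathbb Z+[0,\tau_K+\sigma]$. Starting at $l=K$ and repeating until the depth is zero gives $h_K\in\mathbb Z+[0,1/25]$. As $h_K\le B+1/2$, the bound follows.

**Step 3: every spare $k$ chooses $z_{k-1}$.** Suppose not, and let $k$ be the largest exception. Let $l<k$ be the largest index with $h_l\le h_k$, which exists as $h_0=0$. Nobody chooses a target strictly between $z_l$ and $z_k$, since $z_k$ offers more at no greater cost.

*Case A: spare $l+1$ does not choose $z_l$.* Then she chooses $z_k$. Indeed, if $k<K$, spare $k+1$ chooses $z_k$, so single crossing excludes lower targets.

Increase $h_k$ by $\tau_k+\sigma$. The policy stays regular, by Step 2 if $k=K$. By Eq. 3, spare $l+1$ now weakly prefers $z_l$ to $z_k$. If $k=K$, she moves up and nobody moves down.

If $k<K$, the choice of spare $k+1$ shows that guard $k+1$ preferred $z_k$ to every lower target by a margin, in units of $\delta$, of at least $\tau_{k+1}-\sigma=\tau_k+\sigma$. So this guard, and every low individual above her, still weakly prefers $z_k$ to all lower targets. Hence spare $l+1$ moves up. Anybody who moves down was at $z_k$ and lies below guard $k+1$, so she is another member of group $k+1$. All such members are lighter than spare $l+1$.

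Either way, (★) contradicts local optimality.

*Case B: spare $l+1$ chooses $z_l$.* Then $l+1<k$, so nobody chooses $z_{l+1}$. Moreover, $h_j\ge h_l+\tau_{l+1}\ge h_l+3\sigma$ for all $j>l$.

Decrease $h_{l+1}$ to $h_l+\sigma$. The policy stays regular. All lower targets are at least $2\sigma$ deeper than $z_{l+1}$, so guard $l+2$ moves up to $z_{l+1}$ by Eq. 3. Guard $l+1$ stays at $z_l$, and by single crossing nobody above her moves down. Only the other members of group $l+1$ can move down, and they are lighter than any guard. Again (★) gives a contradiction.

**Step 4: decoding.** By Step 3, $h_k-h_{k-1}\ge\tau_k>\sigma$ for all $k$. Under any regular policy with this property, Eq. 3 shows that a member of group $k$ has no best response other than $z_{k-1}$ or $z_k$. She chooses $z_{k-1}$ exactly when $\theta\le h_k-h_{k-1}$.

Every target is chosen, by a spare or by the anchors. For $k\ge1$, the indifferent individual that Step 2 provides for $z_k$ must therefore belong to group $k$. So $h_k-h_{k-1}=\tau_k+a_k$ for some $a_k\in A_k$. Since $\sum_ka_k\le h_K<B+1$, the solution $a$ is feasible and $\pi=\pi_a$.

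For every solution $a'$, the score of $\pi_{a'}$ is a constant plus $\sum_kV_k(a'_k)$. An exchange between classes $k$ and $k+1$ changes only $h_k$, and a top-up changes only $h_K$. By (★), $a$ is locally optimal. ∎

### A.4 Proof of Theorem 5

Let $B=2^K-1$. Class $k$ has sizes $d\cdot2^{K-k}$ for digits $d\in\{0,1,2\}$, with values $(K+1)\,d\,2^{K-k}-k\,\mathbb I(d=2)$.

A local optimum contains no digit $2$. Such a digit is infeasible in class $1$, and otherwise carrying the leftmost one into the preceding class gains at least $1$. A top-up is then available unless the total size is $B$. So every local optimum has total size $B$.

Apply the construction of Appendix A.3. It has $K+1$ targets, $4K$ group members and $K$ anchors, and its numbers have $O(K^2)$ bits. By Proposition 4, the algorithm ends with $h_K=B+\sum_k\tau_k$.

**The first iteration.** The first step sets $h_0=0$. We show by induction that, for $1\le k<K$, the step at $z_k$ sets $h_k=h_{k-1}+\tau_k$, which is at most $1/25$.

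At that step, the lower targets have acceptance probability zero, so anchors $k+1,\dots,K$ have rank zero whatever $h_k$ is. Anchor $k$ has positive rank exactly when $h_k\le b_k$. By (★), the best depth lies in $[0,b_k]$.

As $h_k$ increases within this interval, individuals only leave $z_k$ for higher targets. Spare $k$ leaves at $h_{k-1}+\tau_k$. By Eq. 3, those who remain would need $h_k>1$ to leave. Smaller depths therefore have a lower score, and larger depths give the same choices with a lower acceptance probability. This proves the inductive step.

The same argument applies at $z_K$, where the last group member leaves at $h_{K-1}+\tau_K+2\le b_K$. The first iteration thus ends at $\pi_a$ with $a=(0,\dots,0,2)$.

**Later iterations.** The utility never falls below $u(\pi_a)$. By (★), anchor $K$ keeps a positive rank, so the policy stays regular. Under $\pi_a$, each heavy individual has the highest rank she can have under a regular policy. By (★) again, all of them keep these ranks. In particular, $h_K-h_{K-1}\ge\tau_K$ at all times.

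After a step at $z_K$, we have $h_K-h_{K-1}\le\tau_K+2$. Otherwise, reducing this difference to $\tau_K+2$ would change no choice and increase the anchors' contribution.

Hence $h_K$ grows by at most $2$ per iteration, starting from $2+\sum_k\tau_k$ after the first. The algorithm needs at least $\lceil B/2\rceil=2^{K-1}$ iterations. ∎

### A.5 Proof of Proposition 6

Use the construction of Appendix A.3 with $\alpha=0$, adding a *sentinel* of weight $1$ at $-3/2$ before assigning the heavy weights. Then shift all low values down by $2$ and use the cost $f$ with $\varepsilon=\delta/100$.

As $4\varepsilon\le(\sigma D_1/2)^2$, the costs from low values to targets are unchanged. An upward move of length $d$ between low values costs $\varepsilon d\le\delta/50$. Let $\eta$ be $\varepsilon$ times the least distance between low values. Choose their outcomes so that the losses $|q(x)|$ are within a factor $1+\eta$ of each other.

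Let $\pi$ be any locally optimal policy. We claim that nobody chooses a low value $x$ with $\pi(x)>0$. Otherwise, take the lowest such chosen $x$ and slightly decrease $\pi(x)$. Those who stay at $x$ cause a smaller loss. An individual from $x^\circ$ who leaves $x$ goes to a previously tied value $x'<x$. There are two cases.

- If $x\le x^\circ$, her best payoff was $\pi(x')=\pi(x)>0$. The individual living at $x'$ pays strictly more than she does for every value above $x'$, and the same for all others. That individual therefore chose $x'$, contradicting the choice of $x$.
- If $x>x^\circ$, the tie gives $\pi(x')\le\pi(x)-\eta\le(1-\eta)\pi(x)$. Her new loss is at most $1-\eta^2$ times the old one.

The utility thus increases, which proves the claim.

The sentinel cannot afford any target, so by the claim her best payoff is zero. Hence $\pi(x)\le\delta/50$ at every low value. Keep these probabilities fixed. Let $\delta\rho$, with $\rho\in[0,1/50]$, be the best payoff of anchor $K$ among low values, and now call a policy regular if $h_K\le b_K-\rho$.

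Low values contribute nothing under $\pi$. Under a regular policy, only the sentinel chooses a low value, and she contributes nothing. So (★) remains valid for comparing $\pi$ with regular policies. The change to $h_0$ in Step 1 only attracts individuals to $z_0$. Every other change in Steps 1–4 produces a regular policy, because $b_K-\rho\ge B+2/25$.

Those steps therefore apply with $b_K-\rho$ in place of $b_K$. On the targets, $\pi$ agrees with $\pi_a$ for a locally optimal $a$, and Theorem 3 completes the proof. ∎

### A.6 Proof of Proposition 7

We use the following result [9, 13]. There is an infinite family of graphs with positive integer weights $w_e$, each with a vertex set $X$, such that every sequence of improving flips from the cut $X$ to a local optimum has length superpolynomial in the number of vertices. Discard isolated vertices and let $w(v)=\sum_{e\ni v}w_e$.

Set $\gamma=1/2$ and create the following feature values. All moves not listed cost $2$.

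| Feature value | $4q$ | Weight | Moves of cost $1$ |
|---|---|---|---|
| top | $2$ | $1$ | none |
| each vertex $v$ | $1$ | $w(v)$ | to the top |
| switch | $1$ | $1$ | none |
| each edge $e$ | $-1$ | $2w_e$ | to its endpoints |
| a starter for each $v\in X$ | $-1$ | $2w(v)$ | to $v$ and to the switch |

Index values of equal outcome so that the algorithm visits the top, then $X$, then the switch, then the other vertices.

Acceptance probability $1$ is always the unique best value at the top and at the switch. At a vertex, a fractional probability is worse than $0$, since it attracts nobody and keeps that vertex's individual from moving to the top. Each $v\in X$ is first set to $1$, because her starter adds $2w(v)$ while her own individual loses $w(v)$.

Once the switch is set to $1$, the starters contribute a constant. Up to a positive factor and an additive constant, the utility is then
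$$\sum_{e=\{v,v'\}}2w_e\max\{\pi(v),\pi(v')\}-\sum_vw(v)\pi(v)=\sum_{e=\{v,v'\}}w_e\,\mathbb I(\pi(v)\ne\pi(v')).$$
From this point on, the algorithm performs improving flips from the cut $X$ until it reaches a local optimum. Since $m$ is polynomial in the number of vertices, the number of steps is superpolynomial in $m$. ∎
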